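\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\i{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title[Optimal logarithmic convexity in $L^p$]{Optimal logarithmic convexity for symmetric sub-Markovian semigroups and application to the Neumann heat equation in a rough domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $1<p<\infty$, $p\neq2$. A symmetric sub-Markovian semigroup is analytic on $L^p$ in the sector of angle $\psi=\arccos|1-2/p|$. It therefore satisfies a logarithmic convexity estimate whose exponent is a harmonic function depending on $\psi$. We prove that this exponent is optimal in the class of such semigroups, in spite of self-adjointness on $L^2$. For this purpose, we construct one with a holomorphic family of $L^p$-eigenfunctions on the largest possible open sector. It has an orbit of size $\exp(-(1+o(1))t^{\pi/(2\psi)})$. As an application, we obtain a bounded irregular domain in $\mathbb R^3$, independent of $p$, in which the exponent is optimal for the Neumann heat equation. In this domain, the worst-case $L^p$-error in recovering initial data from the unit ball of $D((1-\Delta)^\epsilon)$, given the final state up to an error $\delta$, is exactly of order $|\log\delta|^{-2\psi\epsilon/\pi}$.
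\end{abstract}

\maketitle

\section{Introduction}
Let $(M,m)$ be a $\sigma$-finite measure space and let $(\e^{tA})_{t\ge0}$ be a \emph{symmetric sub-Markovian semigroup} on $M$. By this we mean a $C_0$-semigroup of self-adjoint, positivity preserving operators on $L^2(M)$ which are contractive for the $L^\infty$-norm. For $1<p<\infty$, we consider the system
\begin{equation}\label{sys}
\begin{cases}
u'(t)=Au(t), & t\in(0,\theta],\\
u(0)=u_0\in L^p(M),
\end{cases}
\end{equation}
with a fixed final time $\theta>0$. Throughout the paper,
\[
\psi=\arccos\Big|1-\frac2p\Big|,\qquad \omega=\frac\pi2-\psi,\qquad \phi=\frac{\pi}{2\psi}.
\]

\textbf{Backward problem.} We wish to recover earlier states of \eqref{sys} from $u(\theta)$, which is known up to an error $\delta$. For $0<t<\theta$ and $0<\epsilon<1$, the conditional stability of this problem is measured by
\begin{align*}
E_t(\delta)&:=\sup\{\|u(t)\|_p\colon \|u_0\|_p\le1,\ \|u(\theta)\|_p\le\delta\},\\
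E_0^\epsilon(\delta)&:=\sup\{\|u_0\|_p\colon \|(1-A)^\epsilon u_0\|_p\le1,\ \|u(\theta)\|_p\le\delta\}.
\end{align*}

If $p=2$, self-adjointness gives $E_t(\delta)\le\delta^{t/\theta}$, which is the basis of the stability result of Garc\'ia and Takahashi \cite{GT}. For analytic semigroups, Krein and Prozorovskaya \cite{KP} and Miller \cite{Mi} replaced $t/\theta$ by a harmonic function $w(t)$ determined by the angle. Ait Ben Hassi, Chorfi and Maniar \cite{ACM} computed $w$, bounded it below by a multiple of $(t/\theta)^\phi$, and derived a stability rate $|\log\delta|^{-\alpha/\phi}$, with some $\alpha<\epsilon$, for final state observable systems; see also \cite{Ch,CM}. In a closing remark, they point out that their method covers \eqref{sys}, which is analytic of angle $\psi$ by the theorem of Liskevich and Perelmuter \cite{LP}.

That argument retains nothing about $A$ except the angle. It is thus natural to ask whether the loss is real: \emph{can the backward problem for a self-adjoint diffusion be as unstable in $L^p$ as the angle allows?}

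The angle $\psi$ itself is optimal \cite{Vo}, even for Neumann Laplacians \cite{Ku}. This does not answer the question, since a normal operator on a Hilbert space may have any angle and still satisfies $E_t(\delta)\le\delta^{t/\theta}$. The closest result that we know is the recent counterexample of Heilman and Ivanisvili \cite{HI} to the heat smoothing conjecture. Together with the decay estimate of \cite{EI}, it excludes a dimension-free exponent $ct/\theta$ on the Hamming cube when $1<p<2$. It does not identify the optimal exponent, and it does not concern $p>2$.

We answer the question affirmatively for every $p\ne2$. There is a single bounded domain in $\mathbb R^3$, with irregular boundary, whose Neumann Laplacian satisfies
\begin{gather}
c\,|\log\delta|^{-C}\delta^{w(t)}\le E_t(\delta)\le\delta^{w(t)},\label{main1}\\
c\,|\log\delta|^{-\epsilon/\phi}\le E_0^\epsilon(\delta)\le C|\log\delta|^{-\epsilon/\phi}\label{main2}
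\end{gather}
for all small $\delta$, with constants depending on $p,\theta,t,\epsilon$. The same is true for an operator $\Delta+\nabla\log\rho\cdot\nabla$ with smooth drift on $\mathbb R^3$, in the $L^p$-spaces of its finite invariant measure. The upper bounds hold for all systems \eqref{sys} and follow quickly from \cite{KP,Mi,ACM}. Our contribution is the lower bounds.

The main step is the construction of a symmetric sub-Markovian semigroup whose $L^p$-eigenfunctions depend holomorphically on the eigenvalue throughout the sector $|\arg\lambda|<\omega$. Such families are known on parabolic regions, for instance on symmetric spaces \cite{JW}. Direct sums of rescaled copies fill the sector with eigenvalues, but they do not provide one holomorphic family. We join the different pieces by symmetric jumps which, on the eigenfunctions, act in one direction only. The jump rates come from a Bergman kernel with a large weight, as in Berezin's quantization \cite{Be}.

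The resulting semigroup is a universal model in the spirit of Rota \cite{Ro}. In particular, if $B$ is a bounded operator on a separable Hilbert space with spectrum in the open sector above, then $(\e^{-tB})$ is similar to the restriction of a symmetric sub-Markovian semigroup on $L^p$ to an invariant subspace. This may be compared with Fackler's structure theorem \cite{Fa}, which allows unbounded generators, but uses quotients of subspaces and models that are not required to be symmetric.

Section \ref{s2} collects the tools. In Section \ref{s3}, we prove the upper bounds, construct the model and show that the exponent $w(t)$ is optimal. Section \ref{s4} transfers these results to the two differential operators in $\mathbb R^3$.

\section{Preliminaries}\label{s2}
From now on $p\ne2$, so that $\psi,\omega\in(0,\frac\pi2)$, and $p'$ is the conjugate exponent. We write $\Sigma_\alpha=\{z\ne0\colon|\arg z|<\alpha\}$. Positive constants $c,C$ may change from line to line.

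\medskip\noindent\textbf{Analyticity and harmonic measure:}
by \cite{LP}, every symmetric sub-Markovian semigroup extends to an analytic semigroup of contractions on $L^p$ in the sector $\Sigma_\psi$. In particular (see \cite{Pa}),
\begin{equation}\label{smooth}
\|(1-A)^\epsilon\e^{tA}\|_{p\to p}\le C\max(1,t^{-\epsilon}),\qquad t>0.
\end{equation}
Let $w$ be the bounded harmonic function on $\mathcal S=\Sigma_\psi\setminus(\theta+\overline\Sigma_\psi)$, continuous on $\overline{\mathcal S}$, which equals $0$ on $\partial\Sigma_\psi$ and $1$ on $\theta+\partial\Sigma_\psi$. By \cite{KP,Mi}, the solutions of \eqref{sys} satisfy
\begin{equation}\label{KP}
\|u(t)\|_p\le\|u_0\|_p^{1-w(t)}\|u(\theta)\|_p^{w(t)},\qquad 0\le t\le\theta.
\end{equation}
By \cite{ACM}, there is $c_\psi>0$, depending only on $\psi$, such that
\begin{equation}\label{wlow}
w(t)\ge c_\psi(t/\theta)^\phi,\qquad 0\le t\le\theta.
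\end{equation}

\medskip\noindent\textbf{Hyperbolic metric:}
let $\Pi=\{\Re a>0\}$, with the distance $d$ of the metric $|\d a|/\Re a$. Thus $\cosh^2\frac{d(a,b)}2=\frac{|\bar a+b|^2}{4\Re a\Re b}$. For $a\in\Pi$, set
\[
\lambda_a=a^{2\omega/\pi},\qquad \eta(a)=\frac{\Re a}{|a|},\qquad W(a)=|\lambda_a|\,\eta(a).
\]
The map $a\mapsto\lambda_a$ is conformal from $\Pi$ onto $\Sigma_\omega$, and
\begin{equation}\label{eta}
1-\frac{|\arg\lambda_a|}{\omega}\le\eta(a)\le\frac\pi2\Big(1-\frac{|\arg\lambda_a|}{\omega}\Big).
\end{equation}
The functions $\log|a|$ and $\log\Re a$ are $1$-Lipschitz for $d$. Hence $\log\eta$ and $\log W$ are $2$-Lipschitz. Moreover, $|\d\lambda_a|\le W(a)|\d a|/\Re a$. Integrating along a geodesic, we get, with $d=d(a,b)$,
\begin{equation}\label{lip}
\frac{|\lambda_b|}{|\lambda_a|}\le\e^{d},\qquad \frac{\eta(b)}{\eta(a)}\le\e^{2d},\qquad |\lambda_b-\lambda_a|\le d\,\e^{2d}\min(W(a),W(b)).
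\end{equation}

\medskip\noindent\textbf{Bergman kernel:}
for an integer $n\ge6$, let $\nu$ be $\frac{2n-1}{4\pi}$ times the hyperbolic area measure on $\Pi$, and put
\begin{equation}\label{phi}
\varphi_z(a)=\frac{(4z\Re a)^n}{(z+\bar a)^{2n}},\qquad\text{so that}\qquad |\varphi_z(a)|=\eta(z)^{-n}\cosh^{-2n}\frac{d(a,z)}2 .
\end{equation}
If $H$ is holomorphic on $\Pi$ and $H\eta^n\in L^2(\nu)$, then
\begin{equation}\label{repr}
H(z)=\int_\Pi H(b)\Big(\frac{\Re b}{b}\Big)^n\varphi_z(b)\,\d\nu(b),\qquad z\in\Pi.
\end{equation}
This is the reproducing formula of the Bergman space with weight $(\Re b)^{2n-2}$, applied to $b^{-n}H(b)$; see \cite[Chap.~1]{HKZ} for the equivalent formula in the disc. In geodesic polar coordinates,
\[
\int_\Pi F(d(a,b))\,\d\nu(b)=\frac{2n-1}2\int_0^\infty F(r)\sinh r\,\d r.
\]
Therefore $\varphi_z$ and $a\mapsto\lambda_a\varphi_z(a)$ belong to $L^q(\nu)$ for all $q\ge1$, and $\|\varphi_z\|_{L^p(\nu)}=C\eta(z)^{-n}$. Finally, since $\log\cosh\frac r2\ge c\min(r,r^2)$,
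\begin{equation}\label{epsn}
\varepsilon_n:=\frac{2n-1}{2}\int_0^\infty r\e^{4r}\cosh^{-2n}\Big(\frac r2\Big)\sinh r\,\d r=O(n^{-1/2}),\qquad n\to\infty.
\end{equation}

\section{Logarithmic convexity}\label{s3}

\subsection{Upper bounds}
We begin with a small sharpening of the argument in \cite{ACM}.

\begin{proposition}\label{upper}
For every symmetric sub-Markovian semigroup and all small $\delta>0$, we have $E_t(\delta)\le\delta^{w(t)}$ and $E_0^\epsilon(\delta)\le C|\log\delta|^{-\epsilon/\phi}$.
\end{proposition}

\begin{proof}
The first bound is \eqref{KP}. Let $v=(1-A)^\epsilon u_0$, with $\|v\|_p\le1$ and $\|u(\theta)\|_p\le\delta$. By \eqref{smooth}, $\|\e^{tA}v\|_p\le C\delta\le\delta^{1/2}$ for $t\ge2\theta$. Then \eqref{KP} and \eqref{wlow}, with final time $2\theta$, give $\|\e^{tA}v\|_p\le\delta^{ct^\phi}$ for $t\le2\theta$. Since $u_0=\frac1{\Gamma(\epsilon)}\int_0^\infty t^{\epsilon-1}\e^{-t}\e^{tA}v\,\d t$, we obtain
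\[
\|u_0\|_p\le \frac1{\Gamma(\epsilon)}\int_0^\infty t^{\epsilon-1}\e^{-c|\log\delta|t^\phi}\,\d t+\delta^{1/2}\le C|\log\delta|^{-\epsilon/\phi}.\qedhere
\]
\end{proof}

For nonnegative data, the exponent is linear in $t$. Hence the lower bounds have to come from cancellations.

\begin{proposition}\label{pos}
If $u_0\ge0$, then \eqref{KP} holds with $w(t)$ replaced by $\frac{4}{pp'}\frac t\theta$.
\end{proposition}

\begin{proof}
Let $u_0\neq0$, so that $u(t)\ne0$ for all $t$ by analyticity. For $0<t<\theta$, set
\[
N(t)=\log\frac{\|u(t)\|_p}{\|u(\theta)\|_p},\qquad g=\Big(\frac{u(t)}{\|u(t)\|_p}\Big)^{p/2},\qquad \mathcal E=\|(-A)^{1/2}g\|_2^2.
\]
The Stroock--Varopoulos inequality \cite{Va} states that $\frac4{pp'}\mathcal E\le-N'(t)$. On the other hand,
\[
\e^{-N(t)}\ge\langle\e^{(\theta-t)A}g^{2/p},g^{2/p'}\rangle\ge\langle\e^{(\theta-t)A}g,g\rangle\ge\e^{-(\theta-t)\mathcal E}.
\]
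The first inequality is H\"older's, and the last is Jensen's for the spectral measure of $g$. For simple functions, the second follows from symmetry, positivity and $x^{2/p}y^{2/p'}+x^{2/p'}y^{2/p}\ge2xy$, and it extends to $g$ by monotone approximation. Thus $N'(t)\le-\frac4{pp'}\frac{N(t)}{\theta-t}$, which yields
\[
N(t)\le\Big(1-\frac t\theta\Big)^{4/(pp')}N(0)\le\Big(1-\frac4{pp'}\frac t\theta\Big)N(0).\qedhere
\]
\end{proof}

\subsection{A holomorphic family of eigenfunctions}
Set $\kappa=1-\frac2p$ and $\varsigma=\sgn\kappa\in\{\pm1\}$, so that $|\kappa|=\sin\omega$. The operator $L=\partial_x^2+2\partial_x$ generates a symmetric Markov semigroup on $(\mathbb R,\e^{2x}\d x)$. We first realize each $\lambda_a$ as an eigenvalue on this space, keeping a potential of size at least $W(a)$ in reserve.

\begin{lemma}\label{line}
Let $r_a=|\lambda_a|/(2\cos\omega)$. There are $c_0,C>0$, depending only on $p$, and functions $y_a(x)\in\mathbb C\setminus\{0\}$ and $V_a(x),\gamma_a(x)\in\mathbb R$, continuous on $\Pi\times\mathbb R$, with the following properties.
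\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $a$, the function $V_a$ is bounded and $V_a\ge c_0W(a)$. The function $y_a$ lies in the domain of $L$ in $L^p(\e^{2x}\d x)$, its $L^p$-norm does not depend on $a$, and
\[
(r_aL-V_a)y_a=-\lambda_ay_a.
\]
\item For $j\in\{0,1\}$, we have $|y_a(x)/y_b(x+j\varsigma)|\le C\e^{2d(a,b)}$.
\item We have $|\gamma_a|\le C$, and $\rho_a(x):=\e^{2x}|y_a(x)|^2$ satisfies
\begin{equation}\label{oneway}
(1-\gamma_a(x))\rho_a(x)+\gamma_a(x-\varsigma)\rho_a(x-\varsigma)=0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\beta\eta(a)$, where $\beta\in(0,|\kappa|]$ will be fixed below. The modulus of $y_a$ will be
\[
\chi_a(x)=\sigma^{1/p}\e^{-2x/p}(1+\sigma^2x^2)^{-1/2}.
\]
Its norm in $L^p(\e^{2x}\d x)$ is finite and independent of $\sigma$. We have $\chi_a'/\chi_a=\kappa-1+h$, where $h=-\sigma^2x/(1+\sigma^2x^2)$ satisfies $|h|\le\sigma/2$ and $|h'|\le\sigma^2$. In particular, $|\chi_a'/\chi_a|\le3$. Also, $\chi_a/\chi_b\le\max\big(\frac{\eta(a)}{\eta(b)},\frac{\eta(b)}{\eta(a)}\big)$. Together with \eqref{lip}, this proves (ii).

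Since $\rho_a'/\rho_a=2(\kappa+h)$,
\begin{equation}\label{rho}
\rho_a(x-\varsigma s)\le\e^{-(2|\kappa|-\sigma)s}\rho_a(x),\qquad s\ge0.
\end{equation}
Hence $\gamma_a(x):=\rho_a(x)^{-1}\sum_{j\ge0}\rho_a(x-j\varsigma)$ is at most $(1-\e^{-|\kappa|})^{-1}$. It satisfies \eqref{oneway}, so (iii) holds.

To choose the phase, set $Q(x)=\varsigma\int_0^\infty\rho_a(x-\varsigma s)\,\d s$. Then $Q'=\rho_a$, and $|Q|\le\rho_a/(2|\kappa|-\sigma)$ by \eqref{rho}. Define
\[
y_a=\chi_a\e^{\i\vartheta},\qquad \vartheta(0)=0,\qquad \vartheta'=-\frac{\Im\lambda_a}{r_a}\frac{Q}{\rho_a}.
\]
The functions $\vartheta'$ and $\vartheta''$ are bounded in $x$, hence so are $y_a'/y_a$ and $y_a''/y_a$. A cut-off argument shows that $y_a$ is in the domain of $L$. Moreover,
\[
\frac{Ly_a}{y_a}=\frac{L\chi_a}{\chi_a}-\vartheta'^2+\i\frac{(\rho_a\vartheta')'}{\rho_a}
=h'+(\kappa+h)^2-1-\vartheta'^2-\i\frac{\Im\lambda_a}{r_a}.
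\]
Thus $V_a:=\lambda_a+r_aLy_a/y_a$ is real and bounded. With $\alpha=\arg\lambda_a$,
\[
\frac{V_a}{|\lambda_a|}\ge\cos\alpha-\frac{\cos\omega}2-C\sigma-\frac{2\cos\omega\sin^2\alpha}{(2\sin\omega-\sigma)^2}\ge\cos\alpha-\cos\omega-C\beta\eta(a).
\]
By concavity of the cosine and \eqref{eta}, $\cos\alpha-\cos\omega\ge\frac2\pi(1-\cos\omega)\eta(a)$. Choosing $\beta$ small enough gives (i).
\end{proof}

We now couple these one-dimensional operators.

\begin{theorem}\label{model}
Let $1<p<\infty$, $p\ne2$. There exist a symmetric sub-Markovian semigroup $(T(t))_{t\ge0}$ on a $\sigma$-finite space $(M,m)$, an integer $n$ and a holomorphic map $\Phi\colon\Sigma_\omega\to L^p(M)$ such that, with $k=n+2$,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $T(t)\Phi(\lambda)=\e^{-t\lambda}\Phi(\lambda)$ for all $t\ge0$ and $\lambda\in\Sigma_\omega$;
\item $\|\Phi(\lambda)\|_p\le C(\omega-|\arg\lambda|)^{-n}$;
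\item for every $s>0$, there is $\ell_s\in L^{p'}(M)$ with $\|\ell_s\|_{p'}\le Cs^{-k}$ and
\[
\int_M\ell_s\,\Phi(\lambda)\,\d m=\lambda^k\e^{-s\lambda},\qquad\lambda\in\Sigma_\omega.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=\Pi\times\mathbb R\times\mathbb T$ and $\d m=\d\nu(a)\,\e^{2x}\d x\,\d\xi$, where $\d\xi$ is the Haar probability measure on the unit circle. The integer $n$ which enters $\nu$ is chosen in Step 1.

\emph{Step 1: the jumps.} Set $Z(a,b)=(\lambda_b-\lambda_a)\varphi_b(a)(\Re b/b)^n$. By \eqref{lip} and \eqref{phi}, formula \eqref{repr} applies to $H(b)=(\lambda_b-\lambda_a)\varphi_b(a)$. It gives
\begin{equation}\label{Z}
\int_\Pi Z(a,b)\varphi_z(b)\,\d\nu(b)=(\lambda_z-\lambda_a)\varphi_z(a).
\end{equation}
Define
\begin{align*}
K_0(a,b,x)&=-Z(a,b)(1-\gamma_a(x))\frac{y_a(x)}{y_b(x)},\\
K_1(a,b,x)&=-Z(a,b)\gamma_a(x)\frac{y_a(x)}{y_b(x+\varsigma)},
\end{align*}
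and write $K_j=|K_j|\zeta_j$, where $\zeta_j$ is measurable with values in $\mathbb T$. Consider the positive operator
\[
P_1F(a,x,\xi)=\sum_{j=0}^1\int_\Pi|K_j(a,b,x)|\,F\big(b,x+j\varsigma,\xi\zeta_j(a,b,x)\big)\,\d\nu(b).
\]
With $x_j=x-j\varsigma$, its transpose with respect to $m$ is
\[
P_2F(b,x,\xi)=\sum_{j=0}^1\e^{-2j\varsigma}\int_\Pi|K_j(a,b,x_j)|\,F\big(a,x_j,\xi\overline{\zeta_j(a,b,x_j)}\big)\,\d\nu(a).
\]
Thus $P=P_1+P_2$ is positive and symmetric. By \eqref{lip}, \eqref{phi} and Lemma \ref{line},
\[
|K_j(a,b,x)|\le C\min(W(a),W(b))\,d\,\e^{4d}\cosh^{-2n}(d/2),\qquad d=d(a,b),
\]
where $C$ does not depend on $n$. Consequently, $P(1/W)\le C\varepsilon_n$ and $P1\le C\varepsilon_nW$. The first inequality bounds $F\mapsto P(F/W)$ on $L^\infty$. By symmetry, the second bounds it on $L^1$. By \eqref{epsn} and interpolation, we can fix $n$ such that
\begin{equation}\label{P}
\|PF\|_q\le\frac{c_0}2\|WF\|_q,\qquad1\le q\le\infty.
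\end{equation}

\emph{Step 2: the semigroup.} Let $T_0(t)$ act in the variable $x$ as $\exp(t(r_aL-V_a))$. By the Feynman--Kac formula, this defines a symmetric sub-Markovian semigroup on $M$, and its $L^q$-norm on the fibre over $(a,\xi)$ is at most $\e^{-c_0W(a)t}$. Denote by $A_0$ its generator in $L^q(M)$, $1\le q<\infty$. For $\mu>0$, the resolvent $R_0=(\mu-A_0)^{-1}$ then satisfies
\begin{equation}\label{R0}
\|(\mu+c_0W)R_0F\|_q\le\|F\|_q.
\end{equation}
By \eqref{P}, $\|PR_0\|_{q\to q}\le\frac12$. Hence $A=A_0+P$, with domain $D(A_0)$, has the resolvent
\[
R=(\mu-A)^{-1}=R_0\sum_{j\ge0}(PR_0)^j.
\]
This operator is positive and symmetric, and it is consistent in $q$. If $0\le G\in L^1$ and $F=RG$, then $F=R_0(G+PF)$. By \eqref{R0} and \eqref{P},
\[
\int_M(\mu+c_0W)F\,\d m\le\int_MG\,\d m+\frac{c_0}2\int_MWF\,\d m.
\]
So $\mu R$ is a contraction on $L^1$, and on every $L^q$ by symmetry and interpolation. By the Hille--Yosida theorem and the exponential formula, $A$ generates a symmetric sub-Markovian semigroup $(T(t))_{t\ge0}$.

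\emph{Step 3: the eigenfunctions.} By Lemma \ref{line}(i), the map
\[
(\mathcal Iv)(a,x,\xi)=\xi\,v(a)y_a(x)
\]
is a constant multiple of an isometry from $L^p(\nu)$ into $L^p(M)$. Moreover, $T_0(t)\mathcal Iv=\e^{-t\lambda_a}\mathcal Iv$. Set $F_z=\mathcal I\varphi_z$. Since $\lambda_aF_z\in L^p(M)$, dominated convergence shows that $F_z\in D(A_0)$ in $L^p$ and $A_0F_z=-\lambda_aF_z$. By \eqref{Z},
\[
P_1F_z(a,x,\xi)=-\xi y_a(x)\int_\Pi Z(a,b)\varphi_z(b)\,\d\nu(b)=(\lambda_a-\lambda_z)F_z(a,x,\xi).
\]
The reversed jumps do not contribute. Indeed, $P_2F_z(b,x,\xi)$ equals
\[
-\frac{\xi\e^{-2x}}{\overline{y_b(x)}}\int_\Pi\overline{Z(a,b)}\,\varphi_z(a)\Big[(1-\gamma_a(x))\rho_a(x)+\gamma_a(x-\varsigma)\rho_a(x-\varsigma)\Big]\d\nu(a),
\]
which vanishes by \eqref{oneway}. Therefore $AF_z=-\lambda_zF_z$.

Define $\Phi(\lambda_z)=F_z$. This map is pointwise holomorphic and locally bounded in $L^p$, so it is holomorphic. We have proved (i), and (ii) follows from $\|\varphi_z\|_{L^p(\nu)}=C\eta(z)^{-n}$ and \eqref{eta}.

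For (iii), let $H_s(a)=\lambda_a^k\e^{-s\lambda_a}$. In the coordinates $a=r\e^{\i\alpha}$, the measure $\nu$ is a multiple of $\frac{\d r\,\d\alpha}{r\cos^2\alpha}$, and $\eta=\cos\alpha$. Since $|H_s(a)|\le|\lambda_a|^k\e^{-s|\lambda_a|\cos\omega}$, we get $\|H_s\eta^n\|_{L^q(\nu)}\le Cs^{-k}$ for $q=2$ and $q=p'$. The functional
\[
\mathcal Iv\longmapsto\int_\Pi H_s(b)\Big(\frac{\Re b}b\Big)^nv(b)\,\d\nu(b)
\]
thus has norm at most $Cs^{-k}$. By \eqref{repr}, it takes the value $H_s(z)$ at $F_z$. We let $\ell_s$ be a Hahn--Banach extension.
\end{proof}

\subsection{Optimality of the harmonic exponent}
In this subsection, $T$ and $k$ are those of Theorem \ref{model}. For a Banach space $X$, the positive operators $T(t)$ extend to contractions of $L^p(M;X)$. We denote by $H^\infty(\Sigma_\psi;X)$ the space of bounded holomorphic $X$-valued functions, and write $\tau_tg=g(t+\cdot)$.

\begin{theorem}\label{embed}
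There is a bounded linear map $J\colon H^\infty(\Sigma_\psi;X)\to L^p(M;X)$ such that $T(t)Jg=\e^{-t}J\tau_tg$ and
\begin{equation}\label{shadow}
c\,s^k\e^{-t-s}\|g(t+s)\|_X\le\|T(t)Jg\|_p\le C\e^{-t}\|\tau_tg\|_\infty,\qquad t\ge0,\ s>0.
\end{equation}
The constants depend only on $p$.
\end{theorem}

\begin{proof}
For $\Re\lambda<1$, let $\widehat g(\lambda)=\int_0^\infty\e^{(\lambda-1)r}g(r)\,\d r$. Rotating the ray of integration within $\Sigma_\psi$ extends $\widehat g$ holomorphically to $\mathbb C\setminus(1+\overline\Sigma_\omega)$, with
\[
\|\widehat g(\lambda)\|_X\le\frac{\|g\|_\infty}{\dist(\lambda,1+\Sigma_\omega)}.
\]
Let $\Gamma=\frac12+\partial\Sigma_\omega$, oriented upwards. Then $\|\widehat g\|_X\le2\|g\|_\infty/\sin\omega$ on $\Gamma$ and to its left. Bending the line $\Re\lambda=\frac12$ onto $\Gamma$ in the Laplace inversion formula, we obtain
\begin{equation}\label{inv}
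\e^{-s}g(s)=\frac1{2\pi\i}\int_\Gamma\e^{-s\lambda}\widehat g(\lambda)\,\d\lambda,\qquad s>0.
\end{equation}
On $\frac12+\overline\Sigma_\omega$, we have $\omega-|\arg\lambda|\ge\sin\omega/(2|\lambda|)$. Hence $\|\lambda^{-k}\Phi(\lambda)\|_p\le C|\lambda|^{-2}$ there, and
\[
Jg:=\frac1{2\pi\i}\int_\Gamma\lambda^{-k}\Phi(\lambda)\otimes\widehat g(\lambda)\,\d\lambda
\]
satisfies $\|Jg\|_p\le C\|g\|_\infty$. Next,
\[
\e^{-t\lambda}\widehat g(\lambda)-\e^{-t}\widehat{\tau_tg}(\lambda)=\int_0^t\e^{-\lambda(t-r)}\e^{-r}g(r)\,\d r.
\]
The right-hand side is entire and bounded for $\Re\lambda\ge0$. Closing the contour to the right shows that its integral over $\Gamma$ against $\lambda^{-k}\Phi(\lambda)$ is zero. This proves $T(t)Jg=\e^{-t}J\tau_tg$ and the upper bound in \eqref{shadow}. Finally, Theorem \ref{model}(iii) and \eqref{inv} give
\[
\int_M\ell_s\,T(t)Jg\,\d m=\e^{-t-s}g(t+s),
\]
and the lower bound follows from H\"older's inequality.
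\end{proof}

\begin{corollary}\label{similar}
Let $(\e^{-zB})$ be an analytic semigroup on $X$ such that $\|\e^{-zB}\|\le K\e^{-R\Re z}$ on $\Sigma_\psi$, for some $K,R>0$. Then there is a bounded injective operator $U\colon X\to L^p(M;X)$ with $U\e^{-tB}=T(Rt)U$.

If $X$ is a closed subspace of a $\sigma$-finite $L^p$-space, and $B$ is any bounded operator on $X$ with spectrum in $\Sigma_\omega$, then $(\e^{-tB})$ is similar to the restriction of a symmetric sub-Markovian semigroup on $L^p$ to a closed invariant subspace. This applies to every separable Hilbert space $X$.
\end{corollary}

\begin{proof}
Put $Ux=Jg_x$, where $g_x(z)=\e^z\e^{-zB/R}x$. Theorem \ref{embed} gives the intertwining relation and $\|\e^{-sB/R}x\|\le Cs^{-k}\|Ux\|_p$ for all $s>0$. So $U$ is injective.

In the second statement, the Riesz--Dunford formula yields the required estimate for small $R$. Since $\e^{-B/R}$ is invertible, $U$ is bounded below. If $X\subset L^p(M')$, the semigroup $T(Rt)\otimes I$ on $M\times M'$ has the stated property. Separable Hilbert spaces embed into $L^p$ by means of Gaussian variables.
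\end{proof}

\begin{corollary}\label{decay}
There is $f\in L^p(M)$ such that $0<\|T(t)f\|_p\le\frac12\e^{-t^\phi}$ for all $t\ge0$, and $\log\|T(t)f\|_p\sim-t^\phi$ as $t\to\infty$.
\end{corollary}

\begin{proof}
Let $g(z)=\exp(-z^\phi)$. For $|\alpha|<\psi$, the function $r\mapsto\Re(t+r\e^{\i\alpha})^\phi$ is nondecreasing, because the argument of $\e^{\i\alpha}(t+r\e^{\i\alpha})^{\phi-1}$ has modulus at most $\phi\psi=\frac\pi2$. Hence $\|\tau_tg\|_\infty\le\e^{-t^\phi}$. Take for $f$ a small multiple of $Jg$ and use \eqref{shadow} with $s=1$, noting that $\phi>1$.
\end{proof}

\begin{remark}
This order of decay is the fastest possible. If $\|u_0\|_p=1$ in \eqref{sys}, then \eqref{KP} and \eqref{wlow} with $t=1$ give $\|u(\theta)\|_p\ge\|u(1)\|_p^{\theta^\phi/c_\psi}>0$ for all $\theta\ge1$. In $L^2$, by contrast, no nonzero orbit decays faster than every exponential.
\end{remark}

We can now prove the main abstract result.

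\begin{theorem}\label{sharp}
Let $0<t<\theta$. There is $c=c(p,t,\theta)>0$ such that, for every sufficiently small $\delta>0$, some $f\in L^p(M)$ satisfies
\[
\|f\|_p\le1,\qquad\|T(\theta)f\|_p\le\delta,\qquad\|T(t)f\|_p\ge c\,|\log\delta|^{-k-1}\delta^{w(t)}.
\]
In particular, \eqref{KP} fails for $T$ if $w(t)$ is replaced by any larger number, even if a constant factor is allowed.
\end{theorem}

\begin{proof}
Let $\widetilde w$ be holomorphic on the simply connected domain $\mathcal S$, with $\Re\widetilde w=w$. For a large parameter $\Lambda$, set $G(\zeta)=\e^{-\Lambda\widetilde w(\zeta)-\zeta}$. For $0<r\le\theta$, orient $\Gamma_r=r+\partial\Sigma_\psi$ downwards, and let
\[
g_r(z)=\frac1{2\pi\i}\int_{\Gamma_r}\frac{G(\zeta)}{\zeta-z}\,\d\zeta,\qquad 0<r<\theta,\quad z\notin\Gamma_r.
\]
If $r<r'$, Cauchy's formula shows that $g_r-g_{r'}$ equals $G$ between the two contours and vanishes to the right of both. Hence there is a holomorphic function $g$ on $\Sigma_\psi$ such that, for every $r\in(0,\theta)$,
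\[
g=g_r\ \text{ on } r+\Sigma_\psi,\qquad g=g_r+G\ \text{ on }\Sigma_\psi\setminus(r+\overline\Sigma_\psi).
\]
Every point is at distance at least $\frac\theta6\sin\psi$ from one of $\Gamma_{\theta/3}$ and $\Gamma_{2\theta/3}$. Since $|G(\zeta)|\le\e^{-\Re\zeta}$, it follows that $\|g\|_\infty\le C$, independently of $\Lambda$. Letting $r\uparrow\theta$, and using $w=1$ on $\Gamma_\theta$, we obtain by dominated convergence
\[
|g(z)-\mathbf 1_{\mathcal S}(z)G(z)|\le\frac{C\e^{-\Lambda}}{\dist(z,\Gamma_\theta)},\qquad z\in\Sigma_\psi\setminus\Gamma_\theta.
\]
Take $s=1/\Lambda$. Then $\|\tau_{\theta+s}g\|_\infty\le C\Lambda\e^{-\Lambda}$. As $w$ is smooth near $t$ and $w(t)<1$, we also have, for large $\Lambda$,
\[
|g(t+2s)|\ge\e^{-\theta}\e^{-\Lambda w(t+2s)}-C\e^{-\Lambda}\ge c\,\e^{-\Lambda w(t)}.
\]
By \eqref{shadow}, a fixed small multiple $f$ of $J\tau_sg$ satisfies
\[
\|f\|_p\le1,\qquad\|T(\theta)f\|_p\le\Lambda\e^{-\Lambda},\qquad\|T(t)f\|_p\ge c\Lambda^{-k}\e^{-\Lambda w(t)}.
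\]
It remains to choose $\Lambda>1$ with $\Lambda\e^{-\Lambda}=\delta$. Then $\Lambda\le2|\log\delta|$ and $\e^{-\Lambda w(t)}\ge\delta^{w(t)}/\Lambda$.
\end{proof}

\section{Application to the Neumann heat equation}\label{s4}
Let $O\subset\mathbb R^3$ be open and let $\rho\colon O\to(0,1]$ be continuous. We denote by $A_{O,\rho}$ the nonpositive self-adjoint operator in $L^2(O,\rho\,\d x)$ associated with the Dirichlet form
\[
\int_O|\nabla u|^2\rho\,\d x,\qquad u\in H^1_{\mathrm{loc}}(O),\quad u,|\nabla u|\in L^2(O,\rho\,\d x).
\]
It generates a symmetric sub-Markovian semigroup. For $\rho=1$, system \eqref{sys} is the weak form of the heat equation in $O$ with Neumann boundary conditions. For $O=\mathbb R^3$ and smooth $\rho$, it is the equation $\partial_tu=\Delta u+\nabla\log\rho\cdot\nabla u$.

We pass from the model $T$ to these equations through finite networks. A \emph{network} consists of finitely many masses $m_i>0$ and conductances $c_{ij}=c_{ji}>0$, $i\neq j$. Its generator on $\ell^p(m)$ is
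\[
(\mathsf Lv)_i=\frac1{m_i}\sum_{j\ne i}c_{ij}(v_j-v_i).
\]

\begin{lemma}\label{net}
Let $(S(t))$ be a symmetric sub-Markovian semigroup, $f\in L^p$, $\varepsilon>0$, and let $\mathcal T\subset[0,\infty)$ be finite. There are a network with rational masses and conductances and a vector $v$ such that
\[
\big|\|\e^{t\mathsf L}v\|_p-\|S(t)f\|_p\big|<\varepsilon,\qquad t\in\mathcal T.
\]
\end{lemma}

\begin{proof}
By Hille's formula \cite{Pa}, $\exp(t(S(\tau)-I)/\tau)f\to S(t)f$ as $\tau\downarrow0$. Fix a small $\tau$. For finitely many disjoint sets $M_i$ of measures $m_i\in(0,\infty)$, let $\mathbb E$ be the averaging projection onto the span of their indicators. These contractions form a net converging strongly to $I$ in $L^p$. Hence
\[
\exp\big(t(\mathbb ES(\tau)\mathbb E-I)/\tau\big)\mathbb Ef\longrightarrow\exp\big(t(S(\tau)-I)/\tau\big)f.
\]
On the range of $\mathbb E$, the generator on the left acts as
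\[
v\longmapsto\frac1{m_i}\Big(\sum_{j\ne i}c_{ij}(v_j-v_i)-b_iv_i\Big),\qquad c_{ij}=\frac{\langle S(\tau)\mathbf 1_{M_j},\mathbf 1_{M_i}\rangle}\tau\ge0,\quad b_i\ge0.
\]
To remove the terms $b_i$, take two copies of this system, join the two copies of $i$ by the conductance $b_i/2$, and replace $v$ by $2^{-1/p}(v,-v)$. The norms along the orbit are unchanged. A small perturbation then makes all masses and conductances positive and rational.
\end{proof}

Networks can be imitated by balls joined by thin tubes. This idea is classical in spectral theory; see Colin de Verdi\`ere \cite{CV}, and also \cite{HSS}. We need a version which is uniform with respect to the rest of the domain.

Fix a network and set $z_i=(i,i^2,i^3)$. No three of these points are collinear and no four are coplanar, so the segments $[z_i,z_j]$ meet only at common endpoints. Multiplying all masses and conductances by one small constant leaves $\mathsf L$ unchanged and multiplies the norm by a constant. We may therefore assume that the open balls $B_i$ with centre $z_i$ and volume $m_i$ have disjoint closures, and that $\overline B_i$ meets only the segments issued from $z_i$. Set $l_{ij}=\dist(B_i,B_j)$ and define $r_{ij}>0$ by $\pi r_{ij}^2=c_{ij}l_{ij}$.

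Let $G_h$ be the union of the balls $B_i$ and the open $hr_{ij}$-neighbourhoods of the segments $[z_i,z_j]$, which we call tubes. Fix an open ball $\mathbb B$, centred at the origin, which contains $\overline G_1$. For $0<h<1$, we call $(O,\rho)$ \emph{$h$-admissible} if
\[
G_h\subset O,\qquad\rho=1\text{ on }G_h,\qquad\int_{(O\cap\mathbb B)\setminus G_h}\rho\,\d x\le h^3.
\]
Then $\iota v=\sum_iv_i\mathbf 1_{B_i}$ is an isometry from $\ell^q(m)$ into $L^q(O,\rho\,\d x)$ for every $q$.

\begin{lemma}\label{tube}
For every vector $v$, every $t\ge0$ and every $1<p<\infty$,
\[
\big\|\exp(th^{-2}A_{O,\rho})\iota v-\iota\e^{t\mathsf L}v\big\|_p\longrightarrow0\qquad\text{as }h\to0,
\]
uniformly over all $h$-admissible pairs $(O,\rho)$.
\end{lemma}

\begin{proof}
Consider any sequence $h\to0$ with corresponding admissible pairs, and let $v$ be real. The resolvents $g=(1-\mathsf L)^{-1}v$ and $g_h=(1-h^{-2}A_{O,\rho})^{-1}\iota v$ are the unique minimizers of
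\begin{align*}
Q(y)&=\sum_{i<j}c_{ij}|y_i-y_j|^2+\sum_im_i|y_i-v_i|^2,\\
Q_h(u)&=\int_O\big(h^{-2}|\nabla u|^2+|u-\iota v|^2\big)\rho\,\d x,
\end{align*}
respectively. On the tube from $z_i$ to $z_j$, let $s$ be the axial coordinate for which the axis leaves $B_i$ at $s=0$ and enters $B_j$ at $s=l_{ij}$. Let $\widetilde g$ equal $g_i$ on $B_i$, and $g_i+(g_j-g_i)\min(1,s_+/l_{ij})$ on this tube. For a fixed small $h_0$, this defines a Lipschitz function on $\overline G_{h_0}$. Extend it to a Lipschitz function supported in $\mathbb B$. By admissibility and the choice of $r_{ij}$,
\begin{equation}\label{limsup}
Q_h(g_h)\le Q_h(\widetilde g)=Q(g)+O(h).
\end{equation}

Let $y_{h,i}$ be the mean of $g_h$ over $B_i$. These means are bounded by \eqref{limsup}, so we may assume that $y_{h,i}\to y_i$. The Sobolev--Poincar\'e inequality and \eqref{limsup} give
\begin{equation}\label{L6}
\|g_h-y_{h,i}\|_{L^6(B_i)}=O(h).
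\end{equation}
Fix $\tau>0$ less than half the smallest radius of the balls. The parts $\{-\tau<s<l_{ij}+\tau\}$ of the tubes are cylinders, which are pairwise disjoint for small $h$. On one of them, let $U_h(s)$ be the mean of $g_h$ over the cross-section. The piece $\{-\tau<s<-\tau/2\}$ lies in $B_i$ and has volume comparable to $h^2$. By \eqref{L6} and H\"older's inequality, the mean of $U_h$ over $(-\tau,-\tau/2)$ is $y_{h,i}+O(h^{2/3})$. The same holds at the other end. Hence, by the Cauchy--Schwarz inequality,
\[
\liminf_{h\to0}h^{-2}\int_{\text{cylinder}}|\nabla g_h|^2\,\d x\ge\liminf_{h\to0}\pi r_{ij}^2\int_{-\tau}^{l_{ij}+\tau}|U_h'|^2\,\d s\ge\frac{\pi r_{ij}^2|y_i-y_j|^2}{l_{ij}+2\tau}.
\]
Summing over the cylinders, letting $\tau\to0$ and using \eqref{limsup}, we find
\[
Q(y)+\limsup_{h\to0}\int_{O\setminus\bigcup B_i}|g_h|^2\rho\,\d x\le Q(g).
\]
Thus $y=g$ and $\|g_h-\iota g\|_2\to0$.

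We have proved that
\[
\big\|F\big((1-h^{-2}A_{O,\rho})^{-1}\big)\iota v-\iota F\big((1-\mathsf L)^{-1}\big)v\big\|_2\longrightarrow0
\]
for $F(r)=r$ and all $v$. This extends to polynomials by iteration, and to all $F\in C[0,1]$ by the Weierstrass theorem. For $t>0$, the choice $F(r)=\e^{t(1-1/r)}$, $F(0)=0$, gives the assertion for $p=2$. The difference in the statement is bounded in $L^1$ and in $L^\infty$, so the other values of $p$ follow by interpolation.
\end{proof}

\begin{theorem}\label{pde}
There exist a bounded connected open set $\Omega\subset\mathbb R^3$ and a smooth integrable function $\rho\colon\mathbb R^3\to(0,1]$ with the following property. Let $A$ be either the Neumann Laplacian in $L^p(\Omega)$ or the operator $\Delta+\nabla\log\rho\cdot\nabla$ in $L^p(\mathbb R^3,\rho\,\d x)$. Then, for all $p\in(1,\infty)\setminus\{2\}$, $0<t<\theta$ and $0<\epsilon<1$, there are $c,C>0$ such that \eqref{main1} and \eqref{main2} hold for all sufficiently small $\delta>0$.
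\end{theorem}

\begin{proof}
\emph{Step 1: construction.} List the rational networks in a sequence in which each occurs infinitely often, always with the same geometric realization. For the $j$-th entry, choose $h_j<2^{-j}$ so small that $h_j\mathbb B$ has radius less than $2^{-j-3}$. With centres $x_j$ specified below, set
\[
D_j=x_j+h_jG_{h_j},\qquad\mathbb B_j=x_j+h_j\mathbb B.
\]

To define $\Omega$, take $x_j=(2^{-j},0,0)$. Join each $D_j$ to the box $(-1,1)^2\times(-2,-1)$ by a vertical open cylinder of radius less than $2^{-j-3}$, length at most $3$ and volume at most $h_j^6$. This cylinder and $\mathbb B_j$ lie in the slab where the first coordinate is within $2^{-j-2}$ of $2^{-j}$, and these slabs are disjoint. Let $\Omega$ be the union of the box, the sets $D_j$ and the cylinders.

To define $\rho$, take $x_j=(3j,0,0)$. Choose $\chi_j\in C_c^\infty(\mathbb B_j)$ with $0\le\chi_j\le1$, $\chi_j=1$ on $D_j$ and $\int_{\mathbb B_j\setminus D_j}\chi_j\le h_j^6/2$. This is possible because $\partial D_j$ has measure zero. Choose also a smooth integrable $\rho_0\colon\mathbb R^3\to(0,1]$ with $\int_{\mathbb B_j}\rho_0\le h_j^6/2$ for all $j$. Put $\chi=\sum_j\chi_j$ and $\rho=\chi+(1-\chi)\rho_0$.

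In both cases, the change of variables $x\mapsto(x-x_j)/h_j$ produces an $h_j$-admissible pair for the $j$-th network. It transforms $A$ into $h_j^{-2}$ times the operator of that pair, and it multiplies $L^p$-norms by a constant. Lemmas \ref{net} and \ref{tube} therefore give the following statement.
\begin{itemize}
\item[(U)] For every symmetric sub-Markovian semigroup $(S(t))$, every $f\in L^p$ and every finite $\mathcal T\subset[0,\infty)$, there are data $f_j$ such that $\|\e^{tA}f_j\|_p\to\|S(t)f\|_p$ for all $t\in\mathcal T$.
\end{itemize}

\emph{Step 2: the estimates.} The upper bounds are Proposition \ref{upper}. For the lower bound in \eqref{main1}, take $f$ from Theorem \ref{sharp} and apply (U) to $T$, $f/2$ and $\mathcal T=\{0,t,\theta\}$.

For the lower bound in \eqref{main2}, take $f$ from Corollary \ref{decay} and set $R=|\log\delta|^{1/\phi}/\theta$. We may assume that $R\ge1$. Applying (U) to $S(t)=T(Rt)$ and $\mathcal T=\{0,1/R,\theta\}$, we find $g$ such that
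\[
\|g\|_p\le1,\qquad\|\e^{\theta A}g\|_p\le\delta,\qquad\|\e^{A/R}g\|_p\ge\tfrac12\|T(1)f\|_p>0.
\]
By \eqref{smooth}, $\|(1-A)^\epsilon\e^{A/R}\|_{p\to p}\le C_1R^\epsilon$ for some $C_1\ge1$ independent of $R$. Hence $u_0=(C_1R^\epsilon)^{-1}\e^{A/R}g$ satisfies both constraints in the definition of $E_0^\epsilon(\delta)$, and
\[
\|u_0\|_p\ge cR^{-\epsilon}=c\,\theta^\epsilon|\log\delta|^{-\epsilon/\phi}.\qedhere
\]
\end{proof}

\begin{remark}
We add three comments on the scope of Theorem \ref{pde}.

a) If \eqref{sys} is final state observable through an operator $\mathbf C$, that is, $\|u(\theta)\|_p\le C\|\mathbf Cu\|_{L^2(0,\theta;Y)}$, then Proposition \ref{upper} gives the logarithmic exponent $\epsilon/\phi$ in terms of the measurement. This exponent cannot be raised in general. Indeed, for $\mathbf C=\e^{\theta A/2}$ and $Y=L^p$,
\[
\sqrt{\theta/2}\,\|u(\theta)\|_p\le\|\mathbf Cu\|_{L^2(0,\theta;Y)}\le\sqrt\theta\,\|u(\theta/2)\|_p,
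\]
and Theorem \ref{pde} applies with final time $\theta/2$.

b) The estimates remain true for real data, by taking real or imaginary parts. They also hold in every dimension $N>3$, in the domain $\Omega\times(0,1)^{N-3}$. Some irregularity is necessary: in a bounded Lipschitz domain, Gaussian estimates make the Neumann semigroup analytic of angle $\frac\pi2$ on every $L^p$ \cite{Ou}.

c) We do not know whether the logarithmic factor in \eqref{main1} can be removed, or whether a planar domain can be used. Our method gives no lower bound for a prescribed semigroup, such as the Ornstein--Uhlenbeck semigroup.
\end{remark}

\section{Conclusion}
We have shown that, for $p\ne2$, the harmonic function attached to the angle $\arccos|1-2/p|$ is the optimal exponent of logarithmic convexity in the class of symmetric sub-Markovian semigroups on $L^p$. The reason is that one such semigroup reproduces the translates of all bounded holomorphic functions on the sector, in the sense of \eqref{shadow}. Through finite networks, the same instability occurs for the Neumann heat equation in a rough bounded domain of $\mathbb R^3$ and for a reversible diffusion with smooth drift. For these two equations, we have determined the exact order of logarithmic stability for the initial data.

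\end{document}
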